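\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\maxnorm}[1]{\lVert #1\rVert_\infty}

\begin{document}
\title{Expert Graphs: Reaching the Linear Ordering Polytope via a Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each of several experts compares two classes and averages her opinion over a hidden state. Which networks of opinions can arise? Mazaheri, Jain and Bruck showed that these ``expert graphs'' are exactly the interior points of the linear ordering polytope. We give a short, self-contained proof. Earlier arguments approximate rankings by experts and then use convex geometry to remove the error. We instead average over the stationary distribution of a Markov chain on rankings, and the error cancels identically. The converse follows from a classical sampling construction.
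\end{abstract}

\section{Introduction}\label{sec:intro}
A voter with a ranking answers every pairwise question with $0$ or $1$. An expert who reports conditional probabilities always answers strictly in between. The main theorem of Mazaheri, Jain and Bruck~\cite[Section~V]{MJB} says that averaging erases this difference, apart from boundary cases. An expert can easily imitate a voter up to a small error. The work lies in imitating a population of voters \emph{exactly}.

We illustrate our method with two classes. Suppose we want an average opinion of $.6$ in favor of class $1$, and we imitate the two possible voters by states with opinions $.8$ and $.2$. Add the error of each imitation to the target:
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Ranking & Vote & Opinion & Error & Target $+$ error\\
\hline
$(1,2)$ & $1$ & $.8$ & $+.2$ & $.8$\\
\hline
$(2,1)$ & $0$ & $.2$ & $-.2$ & $.4$\\
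\hline
\end{tabular}
\end{center}
Now read the last column as the probability that a Markov chain moves from the given ranking to $(1,2)$. The expected next vote is the target, plus the current vote, minus the current opinion. In the steady state the two votes have the same mean, so the mean opinion is the target. Indeed, the stationary distribution is $(\frac23,\frac13)$, and $\frac23(.8)+\frac13(.2)=.6$. We will see that the same calculation works for any number of classes.

\subsection{Related work}
The proof in~\cite{MJB} imitates a ranking by geometrically decreasing class probabilities, a choice that we keep. It removes the error with a theorem on perturbed convex hulls, proved in an appendix by following the faces of a polytope as its vertices move. The converse is a recursion through ``prefix expert graphs.'' The later treatment in~\cite{MJCB} follows the same plan.

In choice theory, an expert graph is a finite mixture of Bradley--Terry models~\cite{BT}, or the pairwise part of a mixed logit model. Block and Marschak~\cite{BM} showed that logit probabilities come from a random ranking, whose law is now named after Plackett and Luce~\cite{Plackett,Luce}. Lemma~\ref{lem:sample} is this classical fact, with the familiar construction by order of first appearance. McFadden and Train~\cite{MT} showed that mixed logit models approximate random utility models. Saito~\cite{Saito} and Chang, Narita and Saito~\cite{CNS} study finitely many alternatives through the random utility polytope. To our knowledge, the description of mixed logit models by the relative interior of that polytope goes back to~\cite{Saito}.

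The shortest earlier route that we know combines these ideas. Expert graphs form a convex set whose closure contains every ranking, and a convex set in $\R^m$ has the same relative interior as its closure~\cite[Theorem~6.3]{Rock}. The passage from approximate to exact is then inside the cited theorem, which rests on the existence of relative interior points and the line segment principle, or else on separating hyperplanes. Our contribution is to replace this passage by one identity, Equation~\eqref{eq:chain}. Its only prerequisite is the existence of a stationary distribution, whose three-line proof we include.

The principle behind that identity is a finite case of R\aa dstr\"om's cancellation law for sums of convex sets~\cite{Rad}, usually proved by a limit or by separation. Choosing a stationary distribution to make two sums cancel is a known device for correlated equilibria and regret minimization~\cite{HS,BlumM}. We have not seen it applied to the present problem. No cited result is assumed below.

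\subsection{Paper outline}
\begin{itemize}
\item In Section~\ref{sec:framework} we define expert graphs and linear ordering graphs (LOGs).
\item In Section~\ref{sec:equivalence} we state the equivalence and prove both directions.
\item In Section~\ref{sec:conclude} we review what the proof uses.
\end{itemize}

\section{The two frameworks}\label{sec:framework}
\subsection{Notation}
\begin{itemize}
\item The classes are $[n]=\{1,\ldots,n\}$, with $n\geq2$.
\item $E$ is any set of directed edges $(i,j)$ with $i\neq j$. A weighted graph is identified with its vector of weights in $\R^E$, written in bold.
\item In every graph below, reversing an edge changes its weight $t$ to $1-t$. We therefore keep at most one direction of each edge in $E$.\footnote{Recording both directions embeds $\R^E$ affinely in a larger space. All that changes is that ``interior'' becomes ``relative interior.''}
\item $\maxnorm{\vec z}$ is the largest absolute value of an entry of $\vec z$.
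\item $\cR$ is the set of the $n!$ rankings $r=(r_1,\ldots,r_n)$ of $[n]$.
\end{itemize}

\subsection{Expert graphs}
A \emph{probability table} consists of a finite set of states $\cU$ and, for each $u\in\cU$, a probability vector $\vec p_u=(p_u^{(1)},\ldots,p_u^{(n)})$ with positive entries.
\begin{defn}
The \textbf{situational expert graph} $\vec f_u$ of state $u$ has weights
\begin{equation*}
f_u(i,j)=\frac{p_u^{(i)}}{p_u^{(i)}+p_u^{(j)}}.
\end{equation*}
An \textbf{expert graph} is an average $\vec f_d=\sum_{u}d(u)\vec f_u$, for some table and some distribution $d$ on its states. We write $\cG$ for the set of expert graphs.
\end{defn}

\subsection{Linear ordering graphs}
\begin{defn}
The \textbf{ranking graph} $\vec h_r$ has $h_r(i,j)=1$ if $i$ precedes $j$ in $r$, and $h_r(i,j)=0$ otherwise. A \textbf{linear ordering graph} (LOG) is an average $\vec h_w=\sum_r w(r)\vec h_r$, for some distribution $w$ on $\cR$. The set $\cH$ of LOGs is the \textbf{linear ordering polytope}.
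\end{defn}

\section{Equivalence of the frameworks}\label{sec:equivalence}
\begin{thm}[Mazaheri, Jain and Bruck~\cite{MJB}]\label{thm:main}
The set $\cG$ is the interior of $\cH$. More precisely, the following are equivalent for $\vec x\in\R^E$:
\begin{enumerate}
\item[(a)] $\vec x$ is an interior point of $\cH$;
\item[(b)] $\vec x$ is an expert graph;
\item[(c)] $\vec x=\vec h_w$ for a distribution $w$ that is positive on every ranking.
\end{enumerate}
\end{thm}
Lemmas~\ref{lem:chain}, \ref{lem:sample} and~\ref{lem:swap} will give (a)$\Rightarrow$(b), (b)$\Rightarrow$(c) and (c)$\Rightarrow$(a), respectively. Since a table defines opinions on all pairs, the theorem for complete graphs also shows that the expert graphs on an incomplete $E$ are the restrictions of interior points of the complete polytope.

\subsection{From LOGs to expert graphs}
We first recall a standard fact.
\begin{lem}\label{lem:stationary}
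If $Q$ is a nonnegative square matrix whose rows sum to $1$, then $dQ=d$ for some probability row vector $d$.
\end{lem}
\begin{IEEEproof}
The rows of $Q-I$ sum to $0$, so it is singular, and $vQ=v$ for some real $v\neq0$. Taking absolute values entrywise gives $|v|\leq|v|Q$. Both sides have the same sum, so they are equal. Normalize $|v|$ to get $d$.
\end{IEEEproof}

\begin{lem}\label{lem:chain}
Let $0<\eps<1$, and suppose that $\vec x+\vec z\in\cH$ whenever $\maxnorm{\vec z}\leq\eps$. Then $\vec x$ is an expert graph.
\end{lem}
\begin{IEEEproof}
Take one state for each ranking $r$, with
\begin{equation}\label{eq:table}
p_r^{(r_a)}=\frac{\eps^a}{\eps+\eps^2+\cdots+\eps^n}\qquad(a\in[n]).
\end{equation}
On an edge joining $r_a$ and $r_b$ with $a<b$, in either direction, $\vec f_r$ and $\vec h_r$ differ by $\eps^b/(\eps^a+\eps^b)<\eps$. Hence $\vec x+\vec h_r-\vec f_r\in\cH$. That is, for each $r$ there is a distribution $Q(r,\cdot)$ on $\cR$ with
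\begin{equation}\label{eq:chain}
\vec x+\vec h_r-\vec f_r=\sum_{s\in\cR}Q(r,s)\,\vec h_s.
\end{equation}
Choose $d$ with $dQ=d$ by Lemma~\ref{lem:stationary}. Averaging Equation~\eqref{eq:chain} with weights $d(r)$ gives $\vec x+\vec h_d-\vec f_d=\vec h_d$. So $\vec x=\vec f_d$.
\end{IEEEproof}

\subsection{From expert graphs to LOGs}
For the converse, we let the labels themselves produce a ranking.
\begin{lem}\label{lem:sample}
Every expert graph $\vec f_d$ equals $\vec h_w$ for a distribution $w$ that is positive on every ranking.
\end{lem}
\begin{IEEEproof}
Draw a state $u$ from $d$, and then an infinite sequence of independent labels from $\vec p_u$. Almost surely every class appears. Rank the classes by first appearance, and let $w$ be the law of this ranking. Each $r$ has $w(r)>0$, since the first $n$ labels are $r_1,\ldots,r_n$ with positive probability.

Class $i$ precedes class $j$ exactly when the first label in $\{i,j\}$ is $i$. Given $u$, this has probability
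\begin{equation*}
\sum_{k\geq0}\bigl(1-p_u^{(i)}-p_u^{(j)}\bigr)^k\,p_u^{(i)}=f_u(i,j).
\end{equation*}
Averaging over $u$ gives $\vec h_w=\vec f_d$.
\end{IEEEproof}

\begin{lem}\label{lem:swap}
If a distribution $w$ has $w(r)\geq\eps>0$ for all $r$, then $\vec h_w+\vec z\in\cH$ whenever $\maxnorm{\vec z}\leq\eps$.
\end{lem}
\begin{IEEEproof}
For each $(i,j)\in E$, add $z(i,j)$ to the weight of the ranking $(i,j,\ldots)$ and subtract it from that of $(j,i,\ldots)$, where the dots list the other classes in increasing order. These two rankings disagree only on the pair $\{i,j\}$, so this adds $z(i,j)$ to that edge and affects no other. No weight is changed twice, so the result is a distribution. Its LOG is $\vec h_w+\vec z$.
\end{IEEEproof}
This completes the proof of Theorem~\ref{thm:main}.

\subsection{Implications for constructing experts}
The proof also says which table and input distribution to use.
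\begin{cor}
For $0<\eps<1$, the single table~\eqref{eq:table} generates every LOG $\vec h_w$ with $\min_r w(r)\geq\eps$. If $\eps$ and $w$ are rational, the input distribution can be taken rational.
\end{cor}
\begin{IEEEproof}
Combine Lemmas~\ref{lem:swap} and~\ref{lem:chain}. Row $r$ of $Q$ is the distribution built in Lemma~\ref{lem:swap} for $\vec z=\vec h_r-\vec f_r$. If $\eps$ and $w$ are rational, then so is $Q$, and the system $vQ=v$ in Lemma~\ref{lem:stationary} has a nonzero rational solution.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclude}
We have proved the equivalence of expert graphs and interior LOGs with one construction in each direction. Order of first appearance turns experts into voters, with no recursion and no formula for the ranking weights. A stationary distribution turns voters into experts, using one fixed $\eps$ and no closures, faces or separating hyperplanes.

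Lemma~\ref{lem:chain} uses the form of the opinions only to place $\vec f_r$ within $\eps$ of $\vec h_r$. It therefore applies to any other model of soft opinions that can approximate each ranking.

\end{document}
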